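# Parents as Target Networks: Logarithmically Many Critics Combine the Bias of Monte Carlo with the Variance of TD

Claude

*Autonomous unpublished manuscript*

## Abstract

In an option hierarchy, the critic of a parent can serve as the target network of its child. This has been observed to stabilize learning, but it was not known what a hierarchy can do that one critic with a well-chosen multi-step return cannot. We answer this question for on-policy evaluation with arbitrary linear features. At effective horizon $H$, one-step temporal-difference (TD) learning can inflate the squared approximation error by a factor of order $H$, and Monte Carlo can inflate the variance by as much. We first prove that a chain of about $\log_2H$ critics pays only a factor $O(\log H)$ on the former and $O(\log^2H)$ on the latter. It needs no tuning, realizability or Bellman completeness. We then show that hierarchies are optimal on every instance, up to powers of $\log H$, among all estimators with a polylogarithmic approximation factor, even those that know the transition kernel. Lastly, we prove that depth is necessary. With $J$ critics, the best possible loss is $H^{\Theta(1/J)}$ up to powers of $J$. In particular, no tuning of TD($\lambda$) matches the hierarchy.

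## 1 Introduction

**Background and related works.** Options (Sutton, Precup, and Singh 1999) let an agent act on several time scales, and option-critic architectures attach critics to these scales (Bacon, Harb, and Precup 2017; Riemer, Liu, and Tesauro 2018). In their study of coagent networks, Shokrian Zini et al. (2020) update an option's critic only when the option is called back, and build its target from the critic of its parent. Their best model was the network $\langle1,1\rangle$, whose root has a single child and nothing to choose. They explained this by viewing the parent as a target network with rollouts, and suggested that the effect compounds in $\langle1,\dots,1\rangle$. This leaves open what extra levels can gain, and whether a single multi-step critic can gain the same. Recent work on options concerns other questions, such as exploration (Liu and Jing 2026) and off-policy evaluation of hierarchical policies (Deng and Hanna 2026).

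A single critic faces a dilemma as old as TD($\lambda$) (Sutton 1988). Short rollouts pool data across trajectories and can have much smaller variance than Monte Carlo (Cheikhi and Russo 2023). However, their limit can be far from the best approximation of the value function (Tsitsiklis and Van Roy 1997). This blow-up is unavoidable when only one-step transitions of a large or aliased chain are available (Mou, Pananjady, and Wainwright 2023; Amortila, Jiang, and Szepesvári 2023).

The closest results for trajectory data are those of Mou et al. (2022) for TD($\lambda$), and of Duan and Wainwright (2022) for multi-step versions of least-squares TD (LSTD; Bradtke and Barto 1996). They quantify the trade-off for one critic with a given look-ahead. In the tabular case, Mou and Qian (2024) choose between bootstrapping and rolling out state by state.

Several ingredients of our estimator are known. Kearns and Singh (2000) derived decreasing rollout schedules from tabular error bounds, and Schwarzer et al. (2023) anneal the rollout length in practice. De Asis et al. (2020) and Schmitt, Shawe-Taylor, and van Hasselt (2022) chain critics for stability. Romoff et al. (2019) use a ladder of discount factors in which short horizons feed long ones, the opposite of our direction. Splitting a resolvent into dyadic time scales is familiar from linear solvers (Peng and Spielman 2014).

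**Contributions and novelties.** Let $\varepsilon$ be the distance from the value function $V$ to the span of the features, $\sigma^2$ the noise level, and $T$ the number of transitions. Let $\Gamma$ be the variance constant defined in (1) below, which is at most that of LSTD when the features are Bellman complete. In Section 3, we analyze the network $\langle1,\dots,1\rangle$ on a single trajectory and obtain

- the oracle inequality $\|\widehat V-V\|^2\lesssim\varepsilon^2\log H+\sigma^2\Gamma\log^2H/T$ for arbitrary features (Theorem 3.3).

To our knowledge, no earlier estimator is known to keep both factors polylogarithmic. Two lower bounds show that little more is possible. We prove

- that on each fixed chain and feature map, a hierarchy matches every estimator with a polylogarithmic approximation factor, up to powers of $\log H$ (Theorem 3.4),

and, allowing any wiring and any mixture of multi-step returns,

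- that $\Theta(\log H/\log\log H)$ critics are necessary and sufficient for both factors to be polylogarithmic (Theorem 3.5 and Remark 3).

Section 4 gives examples and states where the theory does not apply. In Section 5, we derive

- a target-network schedule with the same guarantee up to logarithms, which takes time linear in the number of features per sample and uses independent rollouts in place of a mixing assumption (Theorem 5.1).

## 2 Preliminaries

We evaluate a fixed policy. The states $s_0,s_1,\dots$ form a stationary Markov chain with kernel $P$ and invariant law $\mu$. Given the past, the law of $(r_t,s_{t+1})$ depends only on $s_t$, and rewards are square integrable. The discount is $\gamma\in[\frac12,1)$, the horizon is $H=1/(1-\gamma)$, and $V(s)=\mathbb E[\sum_t\gamma^tr_t\mid s_0=s]$.

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and for operator norms, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. Stationarity gives $\|P\|\le1$. The letter $C$ denotes an absolute constant.

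The features $\phi=(\phi_1,\dots,\phi_d)$ are orthonormal in $L^2(\mu)$, and $|\phi(s)|\le R$ for all $s$. Least squares depends only on their span, so orthonormality is just a normalization, except in Section 5. Put $\Phi\theta=\phi^\top\theta$, so that $\Phi\Phi^*$ is the orthogonal projection onto the span. We define

- the approximation error $\varepsilon=\|b\|$, where $b=V-\Phi\Phi^*V$;
- the noise $\xi_t=r_t+\gamma V(s_{t+1})-V(s_t)$, a martingale difference sequence, and a number $\sigma>0$ with $\mathbb E[\xi_t^2\mid s_t]\le\sigma^2$;
- the mixing time $t_{\rm mix}=\sum_{k\ge0}\varrho(k)$, where $\varrho(k)$ is the norm of $P^k$ on functions of mean zero;
- and the variance constant
$$\Gamma=\min\Big\{\sum_j\|(I-\gamma P)^{-1}\phi_j\|^2,\ \sum_j\|(I-\gamma P^*)^{-1}\phi_j\|^2\Big\}.\tag{1}$$

The first sum in (1) is the squared norm of the successor features. Suppose the span contains $V$ and is invariant under $P$ (Bellman completeness), and the noise variance is constant. Then $\sigma^2/T$ times this sum is the asymptotic mean squared error of LSTD. The second sum, times $\sigma^2/T$, is the Cramér–Rao bound for estimating $\Phi^*V$ when $P$ is known and an unrestricted mean reward is observed in Gaussian noise. These interpretations are not used in the proofs.

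## 3 Hierarchy of Critics

In this section, we define the critics of $\langle1,\dots,1\rangle$, prove the oracle inequality, and state the two lower bounds.

**Definition 1.** A **hierarchy** with durations $1=n_0\le n_1\le\dots\le n_N=H$ has levels $0,\dots,N$, where level $N$ is the root. All levels are called at time $0$. After every transition, level $0$ is called back. When level $i<N$ is called back, it terminates with probability $n_i/n_{i+1}$, in which case level $i+1$ is called back too. A **segment** of level $i$ is the part of the trajectory between two consecutive calls of that level.

The segment lengths of level $i$ are independent geometric variables with mean $n_i$, independent of the trajectory. Within a segment we restart the time index, writing $s_0,\dots,s_\tau$ for its states, and set
$$G=\sum_{k<\tau}\gamma^kr_k,\qquad \Xi=\sum_{k<\tau}\gamma^k\xi_k=G+\gamma^\tau V(s_\tau)-V(s_0).\tag{2}$$

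**Definition 2.** Let $\widehat{\mathbb E}_i$ be the average over the first $m_i=\lfloor T/(2n_i)\rfloor$ segments of level $i$. The **critics** $\theta_0,\dots,\theta_N$ solve
$$\widehat{\mathbb E}_i\Big[\phi(s_0)\big(G+\gamma^\tau\phi(s_\tau)^\top\theta_{i+1}-\phi(s_0)^\top\theta_i\big)\Big]=0,\qquad 0\le i\le N,\tag{3}$$
where $\theta_{N+1}:=\theta_N$. The output is $\widehat V=\Phi\theta_0$.

Thus the root bootstraps from itself, and every other level runs one least-squares regression with its parent as target network. All levels share one trajectory.

*Remark 1.* The target of Shokrian Zini et al. also mixes in higher ancestors, and their actor and terminations are trained along with the critics. We isolate the parent term, fix the actor, and keep the termination probabilities constant.

**Rollout operators.** For $n\ge1$, let $p=1/n$ and let $\tau$ be geometric with mean $n$. Define
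$$S(n)=p\big(I-(1-p)\gamma P\big)^{-1},\qquad F(n)=\gamma PS(n)=\mathbb E[\gamma^\tau P^\tau],\qquad B(n)=\Phi^*F(n)\Phi.$$
By (2), the target $G+\gamma^\tau U(s_\tau)$ has conditional mean $V+F(n)(U-V)$ given $s_0$. So $B(n)$ is the matrix through which a child inherits its parent's error.

**Lemma 3.1.** *For all $n\ge1$ and $h\in L^2(\mu)$:*

*(a) $\|F(n)\|\le1$ and $\|F(H)\|\le\frac12$.*

*(b) $n^2\|B(n)\|_F^2\le4\Gamma$ and $d\le4\Gamma$.*

*(c) $\|(I-\gamma P)S(n)h\|\le2\|h\|/n$ and $\|S(n)h-h\|^2\le\|h\|^2-\|F(n)h\|^2$.*

*Proof.* We drop the argument $n$. We have $\|F\|\le\mathbb E\gamma^\tau$, which equals $\gamma/(1+\gamma)$ for $n=H$. This gives (a). The definitions imply
$$S=pI+(1-p)F,\qquad(I-\gamma P)S=S-F=p(I-F).\tag{4}$$
Hence $nF$ is the product, in either order, of $(I-\gamma P)^{-1}$ and the operator $\gamma P(I-F)$, whose norm is at most $2$. So $n\|B\|_F$ is at most both $2\|(I-\gamma P)^{-1}\Phi\|_F$ and $2\|\Phi^*(I-\gamma P)^{-1}\|_F$. Also, each summand in (1) is at least $\frac14$, because $\|I-\gamma P\|\le2$. This gives (b).

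The first part of (c) follows from (4). For the second, (4) gives
$$\|Fh\|^2\le\|Sh\|^2=p\|h\|^2+(1-p)\|Fh\|^2-p(1-p)\|h-Fh\|^2.$$
Therefore $(1-p)\|h-Fh\|^2\le\|h\|^2-\|Fh\|^2$, while $h-Sh=(1-p)(h-Fh)$. ∎

**Convention.** We write $F_i=F(n_i)$ and $B_i=B(n_i)$. In this section, the index $N+1$ always means $N$.

**Lemma 3.2.** *With expectations in place of averages, (3) has a unique solution $\bar\theta_0,\dots,\bar\theta_N$. The errors $e_i=\Phi\bar\theta_i-V$ satisfy $\|e_i\|^2\le(N+2)\varepsilon^2$.*

*Proof.* The equations read $\bar\theta_i=\Phi^*(V+F_ie_{i+1})$. The root's equation is a contraction by Lemma 3.1(a), and its solution determines the others. We have $e_i=\Phi\Phi^*F_ie_{i+1}-b$, a sum of orthogonal terms. Hence $\|e_N\|^2\le\varepsilon^2+\frac14\|e_N\|^2$ and $\|e_i\|^2\le\varepsilon^2+\|e_{i+1}\|^2$. ∎

### 3.1 Oracle Inequality

For a real $q\ge2$ and an integer $L\ge1$, the **$(q,L)$-hierarchy** has $K=\lceil\log_qH\rceil$, $N=KL$, and $n_i=q^{\lfloor i/L\rfloor}$ for $i<N$. Its durations grow by the factor $q$, and each is repeated $L$ times. Put
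$$\Gamma_{q,L}=\max\Big\{d,\ \max_{0\le k<K}q^{2k+2}\|B(q^k)^L\|_F^2\Big\}.$$
By Lemma 3.1, $\Gamma_{q,L}\le4q^2\Gamma$.

**Theorem 3.3.** *For the $(q,L)$-hierarchy, there is an event $\mathcal G$ with*
$$\Pr(\mathcal G^c)\le Cq^2N^2R^2d^2(H+t_{\rm mix})/T$$
*on which (3) uses only the first $T$ transitions and has a unique solution, and*
$$\mathbb E\big[\|\widehat V-V\|^2\,1_{\mathcal G}\big]\le C\Big(N\varepsilon^2+N^2\frac{\sigma^2\Gamma_{q,L}}T\Big).$$
*In particular, for $q=2$ and $L=1$, the right side is at most*
$$C\Big(\varepsilon^2\log H+\frac{\sigma^2\Gamma}T\log^2H\Big).$$

The idea is that level $i$ has noise of size $n_i\sigma/\sqrt T$ in each of the $d$ directions. Its child passes on only $B_{i-1}$ times that noise, and Lemma 3.1(b) cancels the factor $n_i$.

*Proof.* We may assume that the bound on $\Pr(\mathcal G^c)$ is below $1$. Taking $C$ large, we then have $m_i\ge T/(4n_i)$ and $N^2R^2\kappa\le1$, where $\kappa=12(H+t_{\rm mix})/T$.

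*Step 1: the error equation.* Let $\Delta_i=\theta_i-\bar\theta_i$, and put
$$\widehat\Sigma_i=\widehat{\mathbb E}_i[\phi(s_0)\phi(s_0)^\top],\qquad\widehat B_i=\widehat{\mathbb E}_i[\gamma^\tau\phi(s_0)\phi(s_\tau)^\top],$$
$$\zeta_i=\widehat{\mathbb E}_i[\phi(s_0)\Xi],\qquad\chi_i=\widehat{\mathbb E}_i\big[\phi(s_0)\big(\gamma^\tau e_{i+1}(s_\tau)-e_i(s_0)\big)\big].$$
Their means are $I$, $B_i$, $0$ and $0$. By (2), the system (3) is equivalent to
$$\Delta_i=B_i\Delta_{i+1}+\zeta_i+\chi_i+\omega_i,\qquad\omega_i=(I-\widehat\Sigma_i)\Delta_i+(\widehat B_i-B_i)\Delta_{i+1}.$$
For $i\le j<N$, let $M_{i,j}=B_i\cdots B_{j-1}$. For $i\le N$, let $M_{i,N}=B_i\cdots B_{N-1}(I-B_N)^{-1}$. Empty products equal $I$. All these matrices have norm at most $2$, and
$$\Delta_i=\sum_{j=i}^NM_{i,j}(\zeta_j+\chi_j+\omega_j).\tag{5}$$

*Step 2: second moments.* Given the call times, $m_i\zeta_i$ is a sum of orthogonal martingale increments, one per transition used. Each has second moment at most $\sigma^2I$. Hence
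$$\mathbb E[\zeta_i\zeta_i^\top]\preceq\frac{\sigma^2n_i}{m_i}I\preceq\frac{4\sigma^2n_i^2}TI.\tag{6}$$

Now let $Z$ be a vector-valued function of $(\tau,s_0,s_\tau)$. By the Markov property, its values on two segments separated by a gap of $k$ steps have covariance at most $\varrho(k)\mathbb E|Z|^2$ in trace. After a segment ends, another starts at gap $0$, and one starts at each gap $k\ge1$ with probability $1/n_i$. Summing the covariances gives
$$\mathbb E\big|\widehat{\mathbb E}_iZ-\mathbb EZ\big|^2\le\frac{3+2t_{\rm mix}/n_i}{m_i}\,\mathbb E|Z|^2\le\kappa\,\mathbb E|Z|^2.$$
Together with Lemma 3.2, this yields
$$\mathbb E\|\widehat\Sigma_i-I\|_F^2\le\kappa R^2d,\qquad\mathbb E\|\widehat B_i-B_i\|_F^2\le\kappa R^2d,\qquad\mathbb E|\chi_i|^2\le4\kappa R^2(N+2)\varepsilon^2.\tag{7}$$

Let $\mathcal G$ be the event that every level completes its $m_i$ segments by time $T$ and that
$$\sum_i\big(\|\widehat\Sigma_i-I\|+\|\widehat B_i-B_i\|\big)\le\frac1{8q\sqrt d}.\tag{8}$$
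The total length of the segments of level $i$ has mean at most $T/2$ and variance at most $Tn_i/2$. So it exceeds $T$ with probability at most $2H/T$. By (7) and Markov's inequality, (8) fails with probability at most $256q^2(N+1)^2\kappa R^2d^2$. This proves the bound on $\Pr(\mathcal G^c)$.

*Step 3: children filter the noise of their parents.* Define the nondecreasing weights
$$u_i=q^{\lceil i/L\rceil}\sqrt d+\sqrt{\Gamma_{q,L}},\qquad w_i=\sqrt N\varepsilon+N\sigma u_i/\sqrt T.$$
Fix $j$, and let $k=\lfloor j/L\rfloor$ and $j'=(k-1)L$. Note that $n_j\le q^k$. For $0\le i\le j$ there are two cases.

- If $i\le j'$, then $M_{i,j}$ is a contraction times $M_{j',j}$. The latter is $B(q^{k-1})^L$ times a matrix of norm at most $2$. Hence $n_j\|M_{j',j}\|_F\le2\sqrt{\Gamma_{q,L}}$.
- If $i>j'$, then $\lceil i/L\rceil\ge k$, so $n_j\sqrt d\le u_i$.

In both cases, $n_j\|M_{i,j}\|\le2u_i$ and
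$$|M_{i,j}\zeta_j|\le u_iX_j,\qquad X_j=\frac{|M_{j',j}\zeta_j|}{\sqrt{\Gamma_{q,L}}}+\frac{2|\zeta_j|}{n_j\sqrt d},\tag{9}$$
where the first term of $X_j$ is omitted if $k=0$. By (6), $(\mathbb EX_j^2)^{1/2}\le8\sigma/\sqrt T$. Moreover, $u_{j+1}\le qn_j\sqrt d+\sqrt{\Gamma_{q,L}}$, so
$$\|M_{i,j}\|\,w_{j+1}\le4q\sqrt d\,w_i.\tag{10}$$

*Step 4: absorbing $\omega$.* Let $D=\max_i|\Delta_i|/w_i$. On $\mathcal G$, (8) and (10) give $|\sum_jM_{i,j}\omega_j|\le Dw_i/2$. So (5) and (9) imply
$$D\le\frac{2\sqrt T}{N\sigma}\sum_jX_j+\frac4{\sqrt N\varepsilon}\sum_j|\chi_j|.\tag{11}$$
If $\varepsilon=0$, then all $\chi_j$ vanish and the last term is absent. The same argument with $\zeta=\chi=0$ shows that the homogeneous system has only the zero solution. Thus (3) has a unique solution on $\mathcal G$.

The first term of (11) has $L^2$ norm at most $32$. The second has $L^2$ norm at most $C$, by (7) and $N^2R^2\kappa\le1$. Finally, $\|\widehat V-V\|\le\|e_0\|+Dw_0$ and $u_0\le2\sqrt{\Gamma_{q,L}}$. Lemma 3.2 completes the proof. ∎

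*Remark 2.* For $q=2$ and $L=1$, there are fewer than two callbacks per time step on average. Accumulating the statistics of all the critics therefore costs about twice as much as for LSTD.

### 3.2 Optimality on Every Instance

Fix $P,\mu,\phi,\gamma$ and $\sigma$. An estimator may know all of these, and observes $T$ transitions with their rewards.

**Definition 3.** An estimator is **$(A,\Lambda)$-accurate** if, for every reward law with $\mathbb E[\xi_t^2\mid s_t]\le\sigma^2$, it satisfies $\|\widehat V-V\|^2\le A\varepsilon^2+\Lambda$ with probability at least $\frac34$.

**Theorem 3.4.** *Let $A\ge1$, $L=\lceil128A\ln H\rceil$ and $T\ge R^2dH^2$. If some estimator is $(A,\Lambda)$-accurate, then*
$$\Lambda\ge2^{-15}\sigma^2\Gamma_{2,L}/T.$$
*If also $T\ge CN^2R^2d^2(H+t_{\rm mix})$, where $N=L\lceil\log_2H\rceil$, then the $(2,L)$-hierarchy is*
$$\big(CA\log^2H,\ CA^2\Lambda\log^4H\big)\text{-accurate.}$$

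The second claim follows from the first, Theorem 3.3 and Markov's inequality. For the first, we show that a direction which survives $L$ levels of duration $n$ is close to the value function of a reward $n$ times smaller. No estimator can detect such a reward cheaply. The full proof is in Appendix A.

### 3.3 Networks with Few Critics

We now allow any wiring, including cycles and loops, and let every critic learn from every time step.

**Definition 4.** A **critic network** of size $J$ assigns to each $i\in\{1,\dots,J\}$ a probability distribution $\nu_i$ on pairs $(\tau,j)$. Here $\tau\in\{1,2,\dots,\infty\}$ is a rollout length and $j$ is the critic used as target. The critics solve
$$\sum_{t<T}\phi(s_t)\Big(\mathbb E_{(\tau,j)\sim\nu_i}\Big[\sum_{k<\tau}\gamma^kr_{t+k}+\gamma^\tau\phi(s_{t+\tau})^\top\theta_j\Big]-\phi(s_t)^\top\theta_i\Big)=0,\tag{12}$$
where $\gamma^\infty=0$ and rollouts may run past time $T$. The output is $\Phi\theta_1$.

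The case $J=1$ contains the least-squares forms of TD($\lambda$), $n$-step TD, Monte Carlo, and all compound returns (Daley, White, and Machado 2024). On a finite ergodic chain with given features, we measure a network by two numbers:

- Its **approximation factor** $A$ is the supremum of $\lim_T\|\Phi\theta_1-V\|^2/\varepsilon^2$ over rewards with $\varepsilon>0$.
- Its **variance factor** $W$ is the trace of the covariance of the limit law of $\sqrt T\theta_1$, divided by $\Gamma$, when the rewards are independent standard Gaussians.

**Theorem 3.5.** *Let $J\ge1$ and $H\ge4\cdot16^J$. There is one finite ergodic chain, with one feature map, on which every critic network of size $J$ has*
$$\max(A,W)\ge2^{-19}J^{-3}\big\lfloor(H/4)^{1/(4J)}\big\rfloor.$$

The network may be tuned to this instance. The proof, in Appendix B, follows a path from each critic to its target. With few critics, either the path takes many short steps, which causes bias, or it reaches a long rollout too early, which causes variance.

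*Remark 3.* The exponent has the right order. For $2\le J\le1+\log_2H$, wire a critic network as the $(q,1)$-hierarchy with $q=H^{1/(J-1)}$. Lemma 3.2 gives $A\le J+1$. In (12), the weight of $r_t$ at level $i$ is $\sum_k\gamma^k\nu_i(\tau>k)\phi(s_{t-k})$, whose second moment is at most $n_i^2I$. So Step 3 above gives
$$W\le\Gamma^{-1}\Big(\sum_in_i\|M_{0,i}\|_F\Big)^2\le16J^2H^{2/(J-1)}.$$
Hence $\Theta(\log H/\log\log H)$ critics are necessary and sufficient to make both factors polylogarithmic on all instances.

## 4 Examples and Applications

**1) Tabular critics:** Here $\varepsilon=0$ and $\Gamma=\|(I-\gamma P)^{-1}\|_F^2$. With constant noise variance, the hierarchy is within $O(\log^2H)$ of LSTD. This holds for nonreversible chains as well.

**2) Features with different time scales:** Suppose that $P\phi_j=(1-1/\ell_j)\phi_j$ with $1\le\ell_j\le H$. Then $\Gamma\le\sum_j\ell_j^2$. By (14) below with $c_k=\gamma^k$, the corresponding constant for Monte Carlo is at least $\frac H4\sum_j\ell_j$. The hierarchy pays for each feature only at that feature's own time scale, without being told the $\ell_j$.

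**3) Aliased observations:** The features may depend on the state only through an observation that is not Markov. The cost of this aliasing is part of $\varepsilon^2$, and the hierarchy multiplies it by $O(\log H)$. One-step TD can multiply it by $\Omega(H)$, as (13) below shows with $M=\lfloor H/4\rfloor$.

**4) Nonlinear critics:** Robustness to fitting errors does not need linearity. Suppose that arbitrary functions $V_i$ are each within $\delta$ of their mean target $V+F_i(V_{i+1}-V)$, with $V_{N+1}=V_N$. Lemma 3.1(a) gives $\|V_N-V\|\le2\delta$, and then $\|V_0-V\|\le(N+2)\delta$. For one critic with one-step targets, the same fitting error permits the solution $V+H\delta$.

**Non-examples:** Off-policy data are not covered, since we use $\|P\|\le1$. Our optimality statements treat $\sigma^2$ as a uniform bound, so they do not exclude better estimators when the noise is known to be concentrated on a few states. Theorem 3.5 does not cover rollout lengths that depend on the state or on the feature.

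## 5 Practical Insights

**1) Halve the rollout at each target refresh.** The hierarchy can also be unrolled in time, keeping only one critic and one frozen target. Assume here that the features are given in orthonormal form and that rollouts can be started independently from $\mu$.

Let $K=\lceil\log_2H\rceil$, choose $N>K$, and set $\theta_N=0$. For $i=N-1,\dots,0$, draw $m_i=\lfloor T/(Nn_i)\rfloor$ fresh rollouts with geometric lengths of mean $n_i=\min(2^i,H)$, and take one averaged TD step:
$$\theta_i=\theta_{i+1}+\widehat{\mathbb E}_i\Big[\phi(s_0)\big(G+\gamma^\tau\phi(s_\tau)^\top\theta_{i+1}-\phi(s_0)^\top\theta_{i+1}\big)\Big].$$
This uses at most $T$ transitions in expectation, $O(d)$ memory and $O(d)$ time per transition.

**Theorem 5.1.** *If $T\ge96NHR^2$, then*
$$\mathbb E\|\Phi\theta_0-V\|^2\le2(K+2)\varepsilon^2+400(K+2)N\frac{\sigma^2\Gamma}T+2^{K+1-N}\|V\|^2.$$

The proof is in Appendix C. The condition on $T$ asks for only $O(R^2)$ rollouts in each of the longest stages.

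**2) Random termination matters.** If $\phi(s_{t+1})=-\phi(s_t)$ for a single feature, then $\Gamma\le1$. Yet a rollout of fixed length $n$ passes on a fraction $\gamma^n$ of the parent's error, so Lemma 3.1(b) fails for fixed lengths. The random durations of options average out such oscillations.

**3) Short options suit the critics.** Frequent termination at the lowest levels is often treated as a defect. For value estimation, termination probabilities of about $\frac12$ already give the last bound of Theorem 3.3, provided the network has about $\log_2H$ levels.

## 6 Conclusion and Future Works

We have shown that using parents as target networks removes the bias–variance trade-off of linear on-policy TD learning up to logarithms, and that no bounded number of critics can do so. A hierarchy is therefore useful even when its options make no choices. We have not optimized the powers of $\log H$ or the sample threshold in Theorem 3.3. It remains open whether learned, state-dependent terminations can adapt to uneven noise, and whether the variance bound extends to nonlinear critics or to a changing actor.

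## A Lower Bound on Every Instance

We prove the first claim of Theorem 3.4 by Assouad's hypercube method (see Tsybakov 2009). Let $\eta=1/(64A)$, and suppose that an $(A,\Lambda)$-accurate estimator exists.

**Lemma A.1.** *Let $1\le n\le H$, and let $E$ be a $D$-dimensional subspace of the feature span. Suppose a linear map $S$ satisfies, for all $h\in E$,*
$$\|Sh-h\|^2\le\eta\|h\|^2,\qquad\|(I-\gamma P)Sh\|\le2\|h\|/n,\qquad\sup|Sh|\le\sup|h|.$$
*Then $\Lambda\ge2^{-12}\sigma^2n^2D/T$.*

*Proof.* Assume $D\ge1$. Take an orthonormal basis $h_1,\dots,h_D$ of $E$, and let $a^2=n^2\sigma^2/(128T)$. For $z\in\{\pm1\}^D$, put $h_z=a\sum_kz_kh_k$ and $V_z=Sh_z$. Let $r_t$ be $((I-\gamma P)V_z)(s_t)$ plus independent Gaussian noise of variance $\sigma^2/2$.

The value function of this reward is $V_z$, and $\varepsilon^2\le\|V_z-h_z\|^2\le\eta a^2D$. The reward is admissible, since
$$\mathbb E[\xi_t^2\mid s_t]\le\sigma^2/2+\sup V_z^2\le\sigma^2/2+R^2a^2d\le\sigma^2.$$

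The law of the states does not depend on $z$. If $z$ and $z'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is at most $T(4a/n)^2/\sigma^2=\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$.

Guess $z_k$ by the sign of $\langle\widehat V,h_k\rangle$. For uniform $z$, each guess is wrong with probability at least $\frac38$. So for some $z$, the expected fraction of wrong guesses is at least $\frac38$. For that $z$, the fraction is at least $\frac18$ with probability at least $\frac27>\frac14$. This event intersects the accuracy event, and on the intersection
$$a^2D/8\le\|\widehat V-h_z\|^2\le2(A\eta a^2D+\Lambda)+2\eta a^2D\le a^2D/16+2\Lambda.$$
Hence $\Lambda\ge a^2D/32$. ∎

**Applying the lemma.** With $S=I$, $n=1$ and $E$ the whole span, we get $d\le2^{12}T\Lambda/\sigma^2$.

Next fix $n=2^k$ with $k<K$, so that $n\le H$. Let $\lambda_1,\dots,\lambda_d$ be the singular values of $B(n)$, and let $d_n$ count those with $\lambda_j^2\ge1-\eta$. Let $E$ be the image under $\Phi$ of the span of the corresponding right singular vectors. On $E$ we have $\|F(n)h\|^2\ge(1-\eta)\|h\|^2$. By Lemma 3.1(c), $S(n)$ satisfies the first two hypotheses of Lemma A.1. It satisfies the third because it is a nonnegative combination of powers of $P$ with total weight at most $1$. Hence $n^2d_n\le2^{12}T\Lambda/\sigma^2$.

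Hölder's inequality for Schatten norms (Bhatia 1997) implies $\|B(n)^L\|_F^2\le\sum_j\lambda_j^{2L}$. The right side is at most $d_n+de^{-\eta L}\le d_n+d/H^2$. Therefore
$$4n^2\|B(n)^L\|_F^2\le4(n^2d_n+d)\le2^{15}T\Lambda/\sigma^2.$$
This bounds every term in the definition of $\Gamma_{2,L}$. ∎

## B Lower Bound on the Number of Critics

We prove Theorem 3.5.

**The instance.** Let $M=\lfloor(H/4)^{1/(4J)}\rfloor\ge2$, $\delta=1/M$, and $\ell_k=M^{4k}$ for $0\le k\le J$. Note that $\ell_J\le H/4$. A *$\rho$-sign* is the stationary symmetric chain on $\{\pm1\}$ with $\mathbb E[X_{t+1}\mid X_t]=\rho X_t$. The state consists of the following independent signs:

- a $\gamma$-sign $X$ and a $0$-sign $Y$;
- for each $0\le k<J$, a group of $\lceil H^2/\ell_k^2\rceil$ signs with $\rho=1-1/(2\ell_k)$.

The features are $\sqrt{1-\delta}\,X+\sqrt\delta\,Y$ and all the signs in the groups. They are orthonormal, and distinct features are uncorrelated at every lag. The first feature contributes at most $H^2$ to (1). A sign in group $k$ contributes $(1-\gamma\rho)^{-2}\le4\ell_k^2$. Hence $\Gamma\le9JH^2$.

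Divide (12) by $T$. By the ergodic theorem, its matrix converges almost surely. The limit is, up to sign, the identity minus a $\gamma$-contraction for the norm $\max_i|\theta_i|$. It is therefore invertible, and it acts on each feature separately.

**Bootstrap paths.** Start from $(i_0,t_0)=(1,0)$. Given $(i_l,t_l)$, draw $(\tau,j)\sim\nu_{i_l}$ and set $i_{l+1}=j$ and $t_{l+1}=t_l+\tau$. We say that the path visits $i_l$ at time $t_l$.

**Many short steps cause bias.** Take the reward $r_t=(1-\gamma^2)X_t$, so that $V=X$ and $\varepsilon^2=\delta$. The limiting coefficients $a_i$ of the first feature satisfy
$$a_i=\mathbb E_{\nu_i}\big[\sqrt{1-\delta}\,(1-\gamma^{2\tau})+(1-\delta)\gamma^{2\tau}a_j\big].$$
The error of critic $i$ along $X$ is $x_i=1-\sqrt{1-\delta}\,a_i$. It satisfies $x_i=\delta+(1-\delta)\mathbb E_{\nu_i}[\gamma^{2\tau}x_j]$, so
$$x_1=\delta\sum_{l\ge0}(1-\delta)^l\,\mathbb E\gamma^{2t_l}.$$
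If $t_M\le H/4$, then $\gamma^{2t_l}\ge\frac12$ for all $l\le M$. Also $1-(1-\delta)^M\ge\frac12$, and $A\ge x_1^2/\delta$. Therefore
$$\Pr(t_M\le H/4)\ge\tfrac12\quad\Longrightarrow\quad x_1\ge\tfrac18\quad\Longrightarrow\quad A\ge M/64.\tag{13}$$

**An early long rollout causes variance.** Take independent standard Gaussian rewards, and let $Z$ be a feature that is a $\rho$-sign. With the limiting matrix, the equations for its coefficients are
$$a_i-\mathbb E_{\nu_i}[(\gamma\rho)^\tau a_j]=\frac1T\sum_{t<T}Z_t\sum_{k\ge0}\gamma^k\nu_i(\tau>k)\,r_{t+k}.$$
Solving along the bootstrap path gives $a_1=\frac1T\sum_{t<T}Z_t\sum_kc_kr_{t+k}$, where
$$c_k=\gamma^k\sum_ig_i\,\nu_i(\tau>k),\qquad g_i=\mathbb E\sum_l(\gamma\rho)^{t_l}1\{i_l=i\}.$$
Given the states, $\sqrt T$ times the right-hand sides is Gaussian, with a covariance that converges almost surely. By Slutsky's lemma, passing to the limiting matrix does not change the limit law. So this feature contributes
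$$v=\sum_{k,k'\ge0}c_kc_{k'}\rho^{|k-k'|}\tag{14}$$
to $W\Gamma$.

Let $\rho=1-1/(2\ell)$, and let $\ell\le n\le H/4$ be integers. Suppose that some critic $i$ is visited by time $\ell$ with probability at least $1/(4J)$, and that $\nu_i(\tau\ge n)\ge1/(4M)$. Since $(\gamma\rho)^\ell\ge\frac14$ and $\gamma^{n-1}\ge\frac12$, we get $c_{n-1}\ge1/(128JM)$.

The sequence $c_k$ is nonnegative and nonincreasing. For each $k<n$, at least $\ell$ indices $k'<n$ have $\rho^{|k-k'|}\ge\frac12$. Thus
$$v\ge\frac{n\ell}{2^{15}J^2M^2}.\tag{15}$$

**One of the two must occur.** For $0\le k\le J$, let $I_k$ be the set of critics visited by time $\ell_k$ with probability at least $1/(4J)$. These $J+1$ sets are nested and nonempty, so $I_k=I_{k+1}$ for some $k<J$. Put $n=M^3\ell_k$.

Suppose that some $i\in I_k$ has $\nu_i(\tau\ge n)\ge1/(4M)$. Summing (15) over group $k$ gives $W\Gamma\ge MH^2/(2^{15}J^2)$. Hence $W\ge M/(2^{19}J^3)$.

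Otherwise, consider two events:

- the path visits a critic outside $I_{k+1}$ by time $\ell_{k+1}$;
- one of its first $M$ steps starts in $I_k$ and has length at least $n$.

Each has probability at most $\frac14$, by a union bound. If neither occurs, induction on $l\le M$ gives $t_l\le l\,n\le\ell_{k+1}$ and $i_l\in I_{k+1}=I_k$. So $\Pr(t_M\le H/4)\ge\frac12$, and (13) gives $A\ge M/64$. ∎

## C The Target-Network Schedule

We prove Theorem 5.1. Let $e_i=\Phi\theta_i-V$, which is now a random function. By (2), the TD error at stage $i$ is $\Xi+\gamma^\tau e_{i+1}(s_\tau)-e_{i+1}(s_0)$. Hence
$$e_i=f_i+\Phi Z_i,\qquad f_i=\Phi\Phi^*F_ie_{i+1}-b,$$
where $Z_i$ has mean zero given the earlier stages, and
$$\mathbb E[Z_iZ_i^\top]\preceq\frac3{m_i}\mathbb E\Big[\phi(s_0)\phi(s_0)^\top\big(\Xi^2+e_{i+1}(s_\tau)^2+e_{i+1}(s_0)^2\big)\Big].\tag{16}$$
The condition on $T$ gives $m_i\ge T/(2Nn_i)$ and $\kappa_i:=6R^2/m_i\le n_i/(8H)\le\frac18$.

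Put $n_N=H$ and $v_i=12N\sigma^2n_i^2/T$, so that $v_{i+1}\le4v_i$. We construct matrices $Q_i\succeq0$ with
$$\mathbb E[Z_iZ_i^\top]\preceq v_iI+Q_i,$$
and track $x_i=\mathbb E\|f_i\|^2+\operatorname{tr}Q_i$. We start with $f_N=-V$, $Z_N=0$ and $Q_N=0$.

**The noise.** Given $Q_{i+1}$, let $g(s)=\mathbb Ef_{i+1}(s)^2+\phi(s)^\top Q_{i+1}\phi(s)$. Then $\int g\,d\mu=x_{i+1}$ and $\mathbb Ee_{i+1}(s)^2\le R^2v_{i+1}+g(s)$. The rollouts of stage $i$ are independent of $e_{i+1}$, and $\mathbb E[\Xi^2\mid s_0]\le n_i\sigma^2$. So the right side of (16) is at most
$$\Big(\frac{3n_i\sigma^2}{m_i}+\kappa_iv_{i+1}\Big)I+Q_i,\qquad Q_i:=\frac3{m_i}\mathbb E\big[\phi(s_0)\phi(s_0)^\top\big(g(s_\tau)+g(s_0)\big)\big].$$
Each of the two scalar terms is at most $v_i/2$, as required. Moreover, $\operatorname{tr}Q_i\le\kappa_ix_{i+1}$.

**The inherited error.** Since $b$ is orthogonal to the span and $Z_{i+1}$ is uncorrelated with $f_{i+1}$,
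$$\mathbb E\|f_i\|^2=\varepsilon^2+\mathbb E|\Phi^*F_if_{i+1}|^2+\mathbb E|B_iZ_{i+1}|^2\le\varepsilon^2+\|F_i\|^2x_{i+1}+v_{i+1}\|B_i\|_F^2.$$
By Lemma 3.1(b), this gives
$$x_i\le a+\big(\|F_i\|^2+\kappa_i\big)x_{i+1},\qquad a=\varepsilon^2+192N\sigma^2\Gamma/T.$$

For $i\ge K$ the multiplier is at most $\frac12$, so $x_K\le2a+2^{K-N}\|V\|^2$. For $i<K$ it is at most $1+\kappa_i$, and $\sum_{i<K}\kappa_i\le\frac14$. Hence $x_0\le2(Ka+x_K)$. Finally,
$$\mathbb E\|e_0\|^2\le x_0+v_0d\le2(K+2)a+2^{K+1-N}\|V\|^2+48N\sigma^2\Gamma/T,$$
which gives the stated bound because $K\ge1$. ∎
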